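# An Elementary Proof of Balas's Theorem on Unions of Polyhedra with a Common Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Take finitely many polyhedra $\{x\ge 0 \mid Ax=d^i\}$, where $A$ has full row rank. Balas showed that averaging the right hand sides yields the closed convex hull of their union, provided that a basis feasible for a weighted average is always feasible for each right hand side of positive weight. We prove this by repeated subtraction, as one decomposes a flow into paths. The proof uses no extended formulation of the union, no representation of a polyhedron by vertices and rays, and no duality. It covers unbounded polyhedra and shows that the closure is unnecessary. Balas's two applications, to network polyhedra with a common source or sink and to two terminal Steiner trees, reduce to a reachability argument.

## 1. The Theorem

Let $A$ be a real $m\times n$ matrix, let $T$ be a nonempty finite set, and for $i\in T$ let $d^i\in\mathbb R^m$ and

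$$P_i:=\{x\in\mathbb R^n \mid Ax=d^i,\ x\ge 0\}.$$

Write $C$ for the closed convex hull of $\bigcup(P_i:i\in T)$. For $\lambda\in\mathbb R^T$ put $d(\lambda):=\sum(\lambda_i d^i:i\in T)$, and let $Q$ consist of the points $x$ for which some $\lambda$ satisfies

$$Ax=d(\lambda),\qquad x\ge 0,\qquad \lambda\ge 0, \tag{1}$$

$$\sum(\lambda_i:i\in T)=1. \tag{2}$$

Thus $Q=\{x\ge 0\mid Ax\in\operatorname{conv}\{d^i:i\in T\}\}$. This set is closed and convex and contains every $P_i$, so

$$\operatorname{conv}\textstyle\bigcup P_i\subseteq C\subseteq Q.$$

Conditions for $C=Q$ were found by Jeroslow [6], Blair [4] and Balas [2]. Balas's proof is brief because it rests on two earlier results. One is his extended formulation of a union of polyhedra [1]. The other is the representation of a polyhedron by vertices and rays, which is implicit in his restriction to basic solutions of (1), (2); the rays are left to the reader. For systems of inequalities, Vielma [10, Corollary 2] derives a condition of the same kind from support functions, and Qu and Lee [8, Section 6] give a related result for polytopes. The proof below assumes only elementary linear algebra.

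A *basis* is a nonsingular $m\times m$ submatrix $B$ of $A$. We write $(B^{-1}d,0)$ for the solution of $Ax=d$ that vanishes outside the columns of $B$.

**Theorem 1** (Balas [2, Theorem 1]). *Let $A$ have rank $m$. Suppose that for each basis $B$ and each $\lambda\ge0$ satisfying (2),*

$$B^{-1}d(\lambda)\ge 0\ \text{ and }\ \lambda_i>0\quad\Longrightarrow\quad B^{-1}d^i\ge 0. \tag{3}$$

*Then $C=Q$. In fact, $Q=\operatorname{conv}\bigcup P_i$.*

The *support* of a vector is the set of positions of its nonzero components, and $e_i$ denotes a unit vector. If $y\in P_i$, then $(y,e_i)$ satisfies (1), (2); we call such a solution *pure*. The following lemma holds for any matrix $A$.

**Lemma 2.** *Suppose that*

$$\text{the support of each solution of (1), (2) contains the support of a pure solution.} \tag{4}$$

*Then each solution of (1), (2) is a convex combination of pure solutions. Hence $C=Q=\operatorname{conv}\bigcup P_i$.*

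**Proof.** By scaling, (4) applies to every solution of (1) with $\lambda\neq0$. Start from a solution $(x,\lambda)$ of (1), (2). Choose a pure solution by (4), and subtract the largest multiple of it that leaves a nonnegative vector. The remainder satisfies (1) and has smaller support. Repeat until the $\lambda$-part of the remainder is zero. This gives

$$(x,\lambda)=\sum_h\theta_h\,(y^h,e_{i_h})+(z,0),\qquad \theta_h>0,\quad y^h\in P_{i_h},\quad z\ge0,\quad Az=0.$$

By (2), $\sum_h\theta_h=1$. Therefore $(x,\lambda)=\sum_h\theta_h\,(y^h+z,\,e_{i_h})$, and $y^h+z\in P_{i_h}$. ∎

**Proof of Theorem 1.** We check (4) for a solution $(x,\lambda)$ of (1), (2). Shrinking the support of $x$ only makes this harder, so we may assume that it is inclusion-minimal for the given $\lambda$. The columns of $A$ in this support are then independent, since otherwise adding to $x$ a suitable multiple of a dependence among them would keep $x\ge0$ and make another component vanish. Extend these columns to a basis $B$. Then

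$$x=(B^{-1}d(\lambda),0)=\sum(\lambda_iy^i:\lambda_i>0),\qquad\text{where } y^i:=(B^{-1}d^i,0).$$

By (3), all the $y^i$ in this sum are nonnegative. So each of them satisfies $y^i\in P_i$ and $\lambda_iy^i\le x$, and $(y^i,e_i)$ is a pure solution as required in (4). ∎

The identity $x=\sum\lambda_iy^i$ at a feasible basis comes from Balas's proof, and the passage to independent columns is Carathéodory's argument. Repeated subtraction is also classical. It underlies flow decomposition [5] and Rockafellar's decomposition into vectors of minimal support [9], from which the representation by vertices and rays can itself be derived [7]. The simplification here is to subtract pure solutions directly. They need not be extreme, and all unbounded directions are absorbed by the single remainder $z$.

Nothing is lost in working with (4). If $A$ has rank $m$, then (4) also implies (3). Indeed, let $B^{-1}d(\lambda)\ge0$ and $\lambda_i>0$, and apply Lemma 2 with $x=(B^{-1}d(\lambda),0)$. Some pure solution $(y,e_i)$ has positive weight in the combination. This $y$ vanishes outside $B$, so $(B^{-1}d^i,0)=y\ge0$.

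If $A$ has rank less than $m$ and the $P_i$ are nonempty, every dependence among the rows of $A$ is shared by each $d^i$. Redundant rows can then be deleted without changing the $P_i$ or $Q$, and Theorem 1 applies to the remaining system.

## 2. An Application: Network Polyhedra with a Common Source or Sink

For networks, Balas verifies (3) through a lemma on the signs of the entries of inverses of triangular bases. Condition (4) asks only for a path.

Let $A$ be block-diagonal, its $k$-th block being the node-arc incidence matrix of a directed graph $G_k$, $k=1,\dots,q$. The column of an arc has $+1$ at the tail and $-1$ at the head. Let $d^{ik}$ be the part of $d^i$ in block $k$. We assume that each $G_k$ has a node $s_k$ serving as a common source or a common sink, in the sense that

$$d^{ik}=\varepsilon_k\,\alpha_{ik}\,(e_{s_k}-e_{v_{ik}}),\qquad i\in T,\quad k=1,\dots,q, \tag{5}$$

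where $\varepsilon_k\in\{1,-1\}$, $\alpha_{ik}>0$, and $v_{ik}$ is a node of $G_k$. This includes the setting of [2, Theorem 2]. We allow $v_{ik}=s_k$, disconnected graphs and empty $P_i$.

**Theorem 3.** *If $A$ is as above and the $d^i$ have the form (5), then (4) holds. Hence $C=Q=\operatorname{conv}\bigcup P_i$.*

**Proof.** Multiplying the equations of a block by $-1$ amounts to reversing its arcs, so we may assume that every $\varepsilon_k=1$. Let $(x,\lambda)$ satisfy (1), (2), and fix $i$ with $\lambda_i>0$.

For a given $k$, let $W$ be the set of nodes of $G_k$ that cannot be reached from $s_k$ along arcs in the support of $x$. No such arc enters $W$, and $s_k\notin W$. Adding the equations of (1) over $W$ therefore gives

$$0\le\sum(x_a: a\text{ leaves }W)=-\sum(\lambda_j\alpha_{jk}: j\in T,\ v_{jk}\in W).$$

Hence $v_{ik}\notin W$, so the support of $x$ contains a directed path, possibly without arcs, from $s_k$ to $v_{ik}$.

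Choose such a path for each $k$. Let $y$ equal $\alpha_{ik}$ on the arcs of the $k$-th path and $0$ elsewhere. Then $(y,e_i)$ is a pure solution whose support lies in that of $(x,\lambda)$. ∎

By the remarks ending Section 1, when these polyhedra are nonempty they also satisfy (3) once redundant rows are deleted.

## 3. A Second Application: Steiner Trees with Two Terminals

Let $G=(V,E)$ be a directed graph with incidence matrix $N$, a root $s$, and terminals $t$ and $r$. A minimal arborescence rooted at $s$ and reaching both terminals consists of a path from $s$ to some node $v$, followed by paths from $v$ to $t$ and to $r$. Accordingly, for $v\in V$ let $P(v)$ be the set of sums $x^s+x^t+x^r$ with

$$Nx^s=e_s-e_v,\qquad Nx^t=e_v-e_t,\qquad Nx^r=e_v-e_r,\qquad x^s,x^t,x^r\ge0.$$

The next description is due to Ball, Liu and Pulleyblank [3]. It appears in [2, Theorem 4] with one redundant equation removed from each of the three flow systems.

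**Theorem 4.** *The set $\operatorname{conv}\bigcup(P(v):v\in V)$ is closed, and consists of the vectors $x=x^s+x^t+x^r$ obtained from the solutions of*

$$\begin{gathered}
Nx^s=e_s-\lambda,\qquad Nx^t=\lambda-e_t,\qquad Nx^r=\lambda-e_r,\\
\sum(\lambda_v:v\in V)=1,\qquad x^s,x^t,x^r,\lambda\ge0.
\end{gathered}\tag{6}$$

*Every extreme point of the solution set of (6) is a 0-1 vector.*

**Proof.** System (6) is the instance of (1), (2) with $T=V$, three diagonal blocks equal to $N$, and

$$d^v=(e_s-e_v,\ e_v-e_t,\ e_v-e_r).$$

These vectors have the form (5) with all $\alpha_{vk}=1$: the first block has the common source $s$, and the others have the common sinks $t$ and $r$. Theorem 3 therefore applies. The map $(x^s,x^t,x^r)\mapsto x^s+x^t+x^r$ is linear and so commutes with taking convex hulls, which gives the stated description.

Since $0\le x^s,x^t,x^r\le x$ and $\lambda$ is bounded, solutions of (6) that yield a convergent sequence of points $x$ have a convergent subsequence. Hence the set described is closed.

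Finally, let $w$ be an extreme solution of (6). The proof of Theorem 3 supplies a 0-1 solution $w'$ whose support lies in that of $w$. For small $\delta>0$, both $w+\delta(w'-w)$ and $w-\delta(w'-w)$ satisfy (6). Hence $w=w'$. ∎
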